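# Smoothness of curvature determines the worst-case rate for mean curves of longitudinal data on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Lin and Müller (2021) showed that the Fréchet mean curve of noisy longitudinal data on a fixed smooth manifold can be estimated at the Euclidean rate. We determine how far such a rate can be made uniform over the geometry. Consider Hadamard manifolds of fixed dimension $d\ge2$ with curvature in $[-1,0]$, and $n$ subjects with $m$ random visits each. The trajectories have bounded spread, velocity and acceleration, and bounded noise is added in the tangent space at the mean. If the curvature is Hölder of order $s\in[0,1]$, the worst-case minimax risk in the uniform distance is of order
$$\{\log (nm)/(nm)\}^{(1+s)/(3+2s)}+n^{-1/2}.$$
Matching bounds are given for every concave modulus of continuity. A uniform Euclidean rate thus requires Lipschitz curvature. A positive bound on the size of the curvature, however small, guarantees only the exponent $1/3$. The lower bound holds on one smooth noncompact manifold that is known to the statistician. Up to the logarithm, it persists when every trajectory is a geodesic.

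**KEYWORDS:** Fréchet mean, functional data analysis, Jacobi fields, minimax lower bound, phase transition

## 1 | INTRODUCTION

Longitudinal studies with manifold-valued responses, such as brain connectivity matrices, typically record a few noisy values per subject. Dai et al. (2021) developed a principal component analysis for such data, starting from an estimate of the Fréchet mean curve. For twice differentiable trajectories, they obtained the uniform rates that Zhang and Wang (2016) had found in Euclidean space, and concluded that curvature leaves the rate unchanged. Shao et al. (2022) gave an intrinsic treatment of the same observation model.

These results concern a fixed manifold, and their constants depend on it in an unspecified way. For the mean of independent points, bounds on the sectional curvature suffice to control the error in nonpositively curved spaces (Sturm, 2003; Le Gouic et al., 2023). It is natural to ask whether the longitudinal rates can be strengthened in the same way. We show that they cannot, and we identify the geometric quantity that is needed.

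The closest minimax theory is that of Chang and Hu (2026), which extends Euclidean results of Cai and Yuan (2011) and Berger et al. (2023). They fix a manifold and assume that the mean curve is Hölder of order $\alpha$. Under temporal regularity of the subjects, they find the uniform rate $\{\log n/(nm)\}^{\alpha/(2\alpha+1)}+n^{-1/2}$. Dai et al. (2021) instead assume smoothness of the trajectories. In a linear space the mean inherits this smoothness. On a manifold the inheritance passes through the logarithm map. Standard second-order bounds for this map and its inverse involve the derivative of the curvature (Hardering and Wirth, 2020; Lezcano-Casado, 2020), in line with the loss of derivatives in normal coordinates (DeTurck and Kazdan, 1981).

This loss does not by itself give a statistical lower bound. The trajectories remain smooth and the geometry is known, so an estimator might correct for any roughness that the geometry creates. We prove that, in the worst case, no such correction improves the rate.

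Our contributions are as follows. First, we give a risk bound that depends on the manifold only through its dimension and the modulus of continuity of its curvature. Second, as our main result, we construct for every modulus a manifold on which this bound is sharp, including the logarithm, from sparse to dense sampling. Third, we show that the obstruction remains for geodesic trajectories and that it affects covariance estimation. Proofs are in the appendices.

## 2 | METHODOLOGY

### 2.1 | Preliminaries for manifolds

A Hadamard manifold $\mathcal M$ is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We use the following standard facts (Karcher, 1977; Sturm, 2003). Each $\mathrm{Exp}_p$ is a diffeomorphism, with inverse $\mathrm{Log}_p$, and
$$d_{\mathcal M}^2(q,y)\ge d_{\mathcal M}^2(p,y)-2\langle \mathrm{Log}_py,\mathrm{Log}_pq\rangle+d_{\mathcal M}^2(p,q).\tag{1}$$
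A bounded random point $X$ has a unique Fréchet mean, characterized by $E\,\mathrm{Log}_pX=0$. It lies in every closed convex set that contains $X$ almost surely. The means of $X$ and $X'$ are at distance at most $E\,d_{\mathcal M}(X,X')$.

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$, where $\omega(0)>0$ is allowed. We assume:

**(M0)** $\mathcal M$ is a smooth Hadamard manifold of dimension $d\ge2$, with sectional curvature in $[-1,0]$.

**(M1)** If a plane $\Pi'\subset T_q\mathcal M$ is the parallel transport of $\Pi\subset T_p\mathcal M$ along the geodesic from $p$ to $q$, then $|\sec(\Pi)-\sec(\Pi')|\le\omega\{d_{\mathcal M}(p,q)\}$.

For $\omega\equiv1$, condition (M1) adds nothing to (M0). The positive definite matrices with the affine-invariant metric satisfy it with $\omega\equiv0$. We write $\Omega(r)=r+\omega(r)$.

Vectors along a curve are read in a parallel orthonormal frame along that curve. A $C^1$ curve $p$ is called *$b$-regular* if $|\dot p(t)-\dot p(t')|\le b\,\Omega(|t-t'|)$ for all $t,t'$.

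### 2.2 | Statistical model

Let $X_1,\dots,X_n$ be independent copies of an $\mathcal M$-valued process $X$ on $[0,1]$, with Fréchet mean curve $\mu$. Put $L(t)=\mathrm{Log}_{\mu(t)}X(t)$ and $\Gamma(t,t')=E\{L(t)L(t')^{\mathrm T}\}$. As in Dai et al. (2021), we observe times $T_{ij}$ and responses
$$Y_{ij}=\mathrm{Exp}_{\mu(T_{ij})}\{L_i(T_{ij})+\epsilon_{ij}\},\qquad i\le n,\ j\le m.\tag{2}$$
Let $N=nm$ and fix $B\ge12\sqrt d$. The following are quantitative counterparts of their conditions.

**(X0)** The paths are $C^2$, and $d_{\mathcal M}(\mu,X)$, $|\dot X|$ and $|\nabla_t\dot X|$ are bounded by $B$.

**(Y0)** The pairs $(T_{ij},\epsilon_{ij})$ are independent, identically distributed and independent of the $X_i$. Given $T_{ij}$, the noise has mean zero and covariance $\sigma^2I$, and $|\epsilon_{ij}|\le B$.

**(T0)** The times have a given density $f$ with $B^{-1}\le f\le B$.

Let $\mathcal P(\mathcal M)$ be the class of these models, and define
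$$\mathcal R(\mathcal M)=\inf_{\hat\mu}\sup_{\mathcal P(\mathcal M)}E\sup_{t}d_{\mathcal M}\{\hat\mu(t),\mu(t)\}.$$
Estimators may use full knowledge of $\mathcal M$. Throughout, $c$, $C$ and $N_0$ denote positive constants that depend only on $d$ and $B$. In particular, they do not depend on $\mathcal M$ or $\omega$.

### 2.3 | Estimation

For $N\ge2$, define a bandwidth $h$ and a rate $\delta_N$ by
$$Nh^3\Omega(h)^2=\log N,\qquad \delta_N=h\,\Omega(h)=\Big(\frac{\log N}{Nh}\Big)^{1/2}.\tag{3}$$
Then $\{\log N/(4N)\}^{1/3}\le h\le(\log N/N)^{1/5}$.

Lemma 2 below shows that $\mu$ has speed at most $B$ and is $C_0$-regular, where $C_0=C_0(d,B)$. Let $\mathcal C$ be a countable $C^1$-dense subset of the curves with these two properties. In the spirit of Davies and Kovac (2001), we measure fit by local sums of residuals,
$$D(p)=\sup_{|I|\le h}\Big|\frac1{Nh}\sum_{T_{ij}\in I}\mathrm{Log}_{p(T_{ij})}Y_{ij}\Big|,$$
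where $I$ ranges over intervals. Among the $p\in\mathcal C$ with $d_{\mathcal M}\{p(T_{11}),Y_{11}\}<3B$, let $\hat\mu$ be the first whose value of $D$ is within $1/N$ of the infimum.

## 3 | ASYMPTOTIC PROPERTIES

**Theorem 1.** *Under (M0), (M1), (X0), (Y0) and (T0), for all $n,m$ with $N\ge2$,*
$$E\sup_t d_{\mathcal M}\{\hat\mu(t),\mu(t)\}\le C(\delta_N+n^{-1/2}).$$

**Theorem 2.** *For every modulus $\omega$ and every $d\ge2$, there is a manifold $\mathcal M_\omega$ satisfying (M0) and (M1), with curvature in $[-\omega(1),0]$, such that for all $n,m$ with $N\ge N_0$,*
$$\mathcal R(\mathcal M_\omega)\ge c(\delta_N+n^{-1/2}).$$
*The bound holds for one fixed, known noise distribution with a smooth density.*

The supremum of $\mathcal R(\mathcal M)$ under (M0) and (M1) is therefore of order $\delta_N+n^{-1/2}$. Solving (3) gives three consequences.

(a) *Hölder curvature.* For $\omega(r)=\min(r^s,1)$ with $0\le s\le1$,
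$$\delta_N\asymp(\log N/N)^{(1+s)/(3+2s)}.$$
The worst-case risk is of order $n^{-1/2}$ exactly when $m\gtrsim n^{1/(2+2s)}\log n$. As $s$ decreases from one to zero, this threshold moves from $n^{1/4}\log n$ to $n^{1/2}\log n$.

(b) *The Euclidean rate.* Since $\omega(r)/r$ is nonincreasing, $\delta_N\asymp(\log N/N)^{2/5}$ holds if and only if $\omega(r)=O(r)$ as $r\to0$.

(c) *Dependence on geometric constants.* Consider manifolds with curvature in $[-\kappa,0]$, $\kappa\le1$, whose curvature tensor satisfies $|\nabla R|\le\Lambda$. Taking $\omega(r)=\min(\kappa,\Lambda r)$ shows that their worst-case risk is of order
$$\Big(\frac{\log N}{N}\Big)^{2/5}+\min\Big\{\Lambda^{1/5}\Big(\frac{\log N}{N}\Big)^{2/5},\ \Big(\frac{\kappa\log N}{N}\Big)^{1/3}\Big\}+\frac1{\sqrt n},$$
uniformly in $\kappa$ and $\Lambda$.

Smoother trajectories do not remove the obstruction. For the covariance statement below, we note that $\mathcal M_\omega$ contains a flat convex band. When $\mu$ lies in this band, we express $\Gamma$ in the band's Cartesian frame, which is parallel.

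**Theorem 3.** *Let $N\ge N_0$, and let $h_0$ solve $Nh_0^3\Omega(h_0)^2=1$.*

*(a) Over the models in $\mathcal P(\mathcal M_\omega)$ whose trajectories are all unit-speed geodesics,*
$$\inf_{\hat\mu}\sup E\,d_{\mathcal M}\{\hat\mu(1/2),\mu(1/2)\}\ge c\{h_0\omega(h_0)+n^{-1/2}\}.$$

*(b) Over the models in $\mathcal P(\mathcal M_\omega)$ whose mean lies in the flat band,*
$$\inf_{\hat\Gamma}\sup E\sup_t\|\hat\Gamma(t,t)-\Gamma(t,t)\|_F\ge c\{h\omega(h)+n^{-1/2}\}.$$

In Euclidean space, geodesic trajectories have an affine mean, which can be estimated at the rate $n^{-1/2}$. By part (a) with $\omega\equiv\kappa$, curvature in an arbitrarily short interval $[-\kappa,0]$ can force an error of order at least $n^{-1/3}$ when $m$ is bounded.

For a second comparison, take $m\asymp n^{1/4}$. Theorems 1 and 2 of Dai et al. (2021) then give the rate $(\log n/n)^{1/2}$ for both the mean and the covariance. With $\omega\equiv1$, our lower bounds for both are of order $(\log n)^{1/3}n^{-5/12}$.

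## 4 | A LEAST FAVORABLE SURFACE

The surface is flat except for thin ridges, each of which slightly delays a trajectory that crosses it. During a crossing, the Fréchet mean depends on the fraction of subjects that have already passed. At other times, the noisy data reveal essentially only the low moments of the subjects' time offsets, and these moments do not determine that fraction.

### 4.1 | The metric

Fix a smooth even function $\psi$ that vanishes on $[-3,3]$ and has $\psi(4)>0$, with $0\le\psi''\le1$ and $\psi''$ supported in $3\le|x|\le4$. For a smooth function $w\ge0$, equip $\mathbb R^2$ with the metric
$$dx^2+F(x,y)^2dy^2,\qquad F=1+\psi(x)w(y).\tag{4}$$
This metric dominates the Euclidean one, so it is complete. Its curvature is $-\psi''w/F\le0$, and the band $|x|\le3$ is flat.

Fix a smooth probability density $\varphi$ supported in $[0,1]$. For a width $g$, put
$$A=c_0\,\omega(g),\qquad \ell=g^{1/4}/4,\qquad y_k=1/2+g+(k-1)\ell .$$
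A *group of $K$ ridges of width $g$* is the function $A\sum_{k\le K}\varphi\{(y-y_k)/g\}$. For each $g=2^{-j}$ with $j\ge j_0$, take two groups: one with $K=\lfloor g^{-1/4}\rfloor$, translated by $100j$, and one with $K=1$, translated by $100j+50$. Let $w$ be the sum of all these groups. Here $c_0$ is a small absolute constant and $j_0$ a large one.

This defines $\mathcal M_\omega$ for $d=2$. For $d>2$, take the product with $\mathbb R^{d-2}$.

### 4.2 | Trajectories and noise

Select one group and undo its translation. Its ridges are the sets $\{|x|\ge3,\ y_k\le y\le y_k+g\}$, all at heights in $[1/2,3/4]$. Elsewhere in the strip $|y|\le20$ the metric is Euclidean.

Let $\gamma=(\gamma_1,\gamma_2)$ be the geodesic with $\gamma(0)=(4,0)$ and $\dot\gamma(0)=(0,1)$. Define $t_k$ by $\gamma_2(t_k)=y_k-g$, so that $t_1=1/2$.

Let $\zeta$ be a fair random sign. Let $\eta$ be a smooth random function with $|\eta|\le20g$ and $E\eta(t)=0$, which vanishes when $\zeta=-1$. Put
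$$X(t)=\big(\zeta\gamma_1\{t+\eta(t)\},\ \gamma_2\{t+\eta(t)\}\big),\qquad X^\circ(t)=\big(\zeta\gamma_1(t),\gamma_2(t)\big)+\eta(t)\dot\gamma(t).\tag{5}$$
Thus $X^\circ$ is the linearization of $X$ in the offset $\eta$.

The noise has independent coordinates with density
$$\rho(u)\propto\exp[-1/\{1-(|u|-10)^2\}],\qquad 9<|u|<11.$$

**Proposition 1.** *For the process (5), $\mu$ lies in the flat band. In the coordinates (4), let $Z(t)=\mu(t)+L(t)$.*

*(i) The observations are $Y_{ij}=Z_i(T_{ij})+\epsilon_{ij}$.*

*(ii) For all $t$, $|Z(t)-X^\circ(t)|\le CAg$. If $|t-t_k|>30g$ for every $k$, then $Z(t)=X^\circ(t)$.*

*(iii) Suppose that $\eta(t_k)\in\{0,\pm10g,\pm20g\}$, and let $P_k=P\{\eta(t_k)>0\}$. Then*
$$\mu_2(t_k)=y_k-g-\Delta_kP_k+O(Ag^{7/4}),\qquad \Gamma_{12}(t_k,t_k)=-4\Delta_kP_k+O(Ag^{7/4}),$$
*where $\Delta_k\ge\psi(4)Ag$ does not depend on the law of $\eta$.*

The offsets will be drawn from one of the two laws
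$$\pi_0=\tfrac12\delta_{-1}+\tfrac12\delta_1,\qquad \pi_1=\tfrac18\delta_{-2}+\tfrac34\delta_0+\tfrac18\delta_2 .$$
They share their first three moments but give different mass to $(0,\infty)$. Matching moments to hide a nonsmooth functional is a classical device (Lepski et al., 1999). Here the nonsmooth functional is created by the geometry.

## 5 | CONCLUDING REMARKS

Our results do not contradict the fixed-model theorems of Dai et al. (2021). On a compact part of a smooth manifold the curvature is Lipschitz, and the least favorable processes move to finer ridges as $N$ grows. The results show that those rates cannot hold uniformly under curvature bounds alone. They also give the exact worst-case dependence of the mean risk on the derivative of the curvature.

Several questions remain open. The least favorable noise has isotropic covariance, as the model requires, but it is not rotation invariant, and the rates under rotation-invariant noise may differ. We have not determined the rate under integrated loss, and we do not claim that the covariance bound is sharp. The estimator of Section 2.3 establishes attainability and is not designed for computation.

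## APPENDIX A | PROOF OF THEOREM 1

**Lemma 1.** *Let $p,q$ be $C^1$ curves whose speeds and pointwise distance are at most $b\ge1$. In a parallel frame along $p$, the function $a=\mathrm{Log}_pq$ satisfies*
$$\dot a=Gv-H\dot p .$$
*The matrices $G,H$ and the vector $v$ are bounded by $C$, and $\langle Hu,u\rangle\ge|u|^2$ for all $u$. The increments of $G$ and $H$ are at most $C\Omega(|t-t'|)$. If $q$ is $b$-regular, so are those of $v$. In this lemma $C$ depends only on $d$ and $b$.*

*Proof.* Let $c_t(r)=\mathrm{Exp}_{p(t)}\{ra(t)\}$ for $r\in[0,1]$. Extend the frame to $E(t,r)$ by parallel transport along each $c_t$, and let $v(t)$ be the coordinate vector of $\dot q(t)$ in $E(t,1)$. In this frame, the Jacobi field $J=\partial_tc_t$ satisfies
$$J''=Q_tJ,\qquad J(0)=\dot p,\qquad J(1)=v,\qquad J'(0)=\dot a,$$
where $Q_t=-R(\cdot,c_t')c_t'$ and $0\preceq Q_t\preceq b^2I$. Since $|J|$ is convex, $|J|\le b$.

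Suppose that $W''=Q_tW+\phi$ and $W(0)=W(1)=0$. Integration by parts gives
$$\|W\|_\infty^2\le\int|W'|^2\le\|\phi\|_\infty\|W\|_\infty.$$
As $\int W'=0$, it follows that $|W'(0)|\le\|W''\|_\infty\le C\|\phi\|_\infty$.

Apply this estimate to $J$ minus its linear interpolant. It shows that $J'(0)=Gv-H\dot p$ with bounded matrices $G,H$ determined by $Q_t$. In particular, $a$ is $C$-Lipschitz. Apply it next to the difference of two solutions with equal boundary values. It shows that $G$ and $H$ are $C$-Lipschitz functions of $Q_t$ in the supremum norm. For boundary values $u$ and $0$,
$$\langle Hu,u\rangle=\int\big(|J'|^2+\langle Q_tJ,J\rangle\big)\ge|u|^2.$$

It remains to bound the increments of $Q_t$ and $v$. We have $\nabla_r\nabla_tE=R(c_t',J)E$ and $\nabla_tE(t,0)=0$, so $|\nabla_tE|\le C$. At $r=1$ this gives the assertion on $v$.

It also shows that $E(t',r)$ is within $C|t-t'|$ of the transport of $E(t,r)$ along the curve $\beta(\tau)=c_\tau(r)$. Now use the same bound with $p$ replaced by the constant curve $\beta(t)$ and $q$ replaced by $\beta$. It shows that transport along $\beta$ is within $C|t-t'|$ of transport along the geodesic from $\beta(t)$ to $\beta(t')$.

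The quadratic form $\langle Q_tu,u\rangle$ is $-|u\wedge a|^2$ times a sectional curvature. Hence (M1), the boundedness of $R$ and the Lipschitz property of $a$ give
$$\|Q_t-Q_{t'}\|_\infty\le b^2\omega(b|t-t'|)+C|t-t'|\le C\Omega(|t-t'|),$$
where the last step uses concavity. ∎

**Lemma 2.** *The curve $\mu$ has speed at most $B$ and is $C_0$-regular, and $|\dot L|\le C_0$, where $C_0=C_0(d,B)$.*

*Proof.* The contraction property of means shows that $\mu$ is $B$-Lipschitz. The field $E\,\mathrm{Log}_pX(t)$ is $C^1$ in $(p,t)$, and its derivative in $p$ is at most $-I$. By the implicit function theorem, $\mu$ is $C^1$.

The paths of $X$ are $B$-regular, so Lemma 1 gives $\dot L=Gv-H\dot\mu$. From $E\dot L=0$ we obtain $\dot\mu=(EH)^{-1}E(Gv)$. Both factors are bounded and have increments at most $C\Omega(|t-t'|)$. ∎

*Proof of Theorem 1.* Let $\delta=\sup_td_{\mathcal M}(\hat\mu,\mu)$. The constraints on $\hat\mu$ give $\delta\le7B$. Since $D$ is continuous in the $C^1$ topology, $D(\hat\mu)\le D(\mu)+1/N$.

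Suppose that $\delta\ge\delta_N$. Put $a=\mathrm{Log}_\mu\hat\mu$ and $\tilde a=\mathrm{Log}_{\hat\mu}\mu$. By Lemma 1, their derivatives have increments at most $C\Omega(|t-t'|)$. Comparing each derivative with a difference quotient of step $h/2$ gives
$$\max(|\dot a|,|\dot{\tilde a}|)\le4\delta/h+C\Omega(h)\le C_1\delta/h,\qquad C_1\ge1.$$
Hence $d_{\mathcal M}(\hat\mu,\mu)\ge\delta/2$ on an interval $I$ of length $h/(2C_1)$. On $I$, both $a$ and $\tilde a$ have total variation at most $\delta/2$.

Adding (1) to its version with $p$ and $q$ exchanged gives
$$d_{\mathcal M}^2(\hat\mu,\mu)\le\langle\mathrm{Log}_\mu y,a\rangle+\langle\mathrm{Log}_{\hat\mu}y,\tilde a\rangle .$$
Evaluate this at $t=T_{ij}\in I$ and $y=Y_{ij}$, and sum by parts. The result is
$$\#\{T_{ij}\in I\}\,\delta^2/4\le2Nh\delta\{D(\mu)+D(\hat\mu)\}.$$
By Chernoff's bound, every interval of length $h/(2C_1)$ contains at least $cNh$ times, except on an event of probability $C/N$. Off that event,
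$$\delta\le C\{D(\mu)+\delta_N\}.$$

To bound $D(\mu)$, condition on the trajectories and put $\bar L=n^{-1}\sum_iL_i$. For $|I|\le h$, the vectors $1\{T_{ij}\in I\}\{L_i(T_{ij})+\epsilon_{ij}\}$ are independent and bounded, with second moments at most $Ch$. Their means sum to $N\int_I\bar Lf$.

Apply Bernstein's inequality to all such intervals with endpoints in $N^{-1}\mathbb Z$. With probability at least $1-C/N$, each cell of this grid contains at most $C\log N$ times, which controls the remaining intervals. Thus, with probability at least $1-C/N$,
$$D(\mu)\le B\sup_t|\bar L(t)|+C\delta_N.$$
Finally, $L$ and $\dot L$ are centered and bounded, so
$$E\sup_t|\bar L(t)|\le E|\bar L(0)|+\int_0^1E|\dot{\bar L}(t)|\,dt\le Cn^{-1/2}.$$
The exceptional events contribute at most $C/N$ to the risk. ∎

## APPENDIX B | GEOMETRY OF THE EXAMPLE

*Verification of (M0) and (M1).* Over a distance $r$, the profile of one ridge changes by at most $Cc_0\omega(g)\min(1,r/g)$. By concavity and monotonicity, this is at most $Cc_0\omega(r)$. An increment of $w$ involves at most two ridges, and $w\le Cc_0\omega(1)$.

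The curvature $-\psi''w/(1+\psi w)$ has absolute value at most $w$. Its derivative in $w$ is bounded, and its derivative in $x$ is $O(w)$. Over a Euclidean distance $r$, it therefore changes by at most
$$Cc_0\{\omega(r)+\omega(1)\min(1,r)\}\le Cc_0\omega(r).$$
Geodesic distance dominates Euclidean distance. So for small $c_0$, (M1) holds and the curvature lies in $[-\omega(1),0]$.

In the product with $\mathbb R^{d-2}$, the sectional curvature of a plane is the surface curvature times a factor in $[0,1]$. Parallel transport preserves this factor, so both conditions carry over.

*Proof of Proposition 1.* In the orthonormal velocity components $v_1=\dot x$ and $v_2=F\dot y$, the geodesic equations are
$$\dot v_1=(F_x/F)v_2^2,\qquad \dot v_2=-(F_x/F)v_1v_2.\tag{6}$$
On $|x|,|y|\le20$ we have $F=1+O(A)$ and $F_x=O(A)$. The implied constants in this proof do not depend on $c_0$ or $j_0$.

Along $\gamma$, write $(v_1,v_2)=(\sin\alpha,\cos\alpha)$. Then (6) gives $d\alpha/dy=\psi'(\gamma_1)w\in[0,w]$. Hence, for times in $[-1,2]$,
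$$0\le\alpha\le KAg\le Ag^{3/4},\qquad \gamma_1=4+O(Ag^{3/4}),\qquad \dot\gamma=(0,1)+O(A).\tag{7}$$
For small $c_0$ we have $4\le\gamma_1\le5$ and $0.9\le\dot\gamma_2\le1$. Consequently $t_{k+1}-t_k\ge\ell$ and $t_K\le0.8$, and $\gamma$ crosses ridge $k$ within the time interval $[t_k+g,t_k+3g]$.

*Part (ii).* Horizontal lines are geodesics, so horizontal strips are convex. The strip between the heights $\gamma_2(t\pm20g)$ contains $X(t)$, and therefore also $\mu(t)$. The support of $X(t)$ has diameter at most $11$, so $d_{\mathcal M}(\mu,X)\le11$.

Parametrize the geodesic from $\mu(t)$ to $X(t)$ by $r\in[0,1]$. By (6),
$$v_2(r)=v_2(0)\{1+O(A)\},\qquad v_1(r)=v_1(0)+O\{Av_2(0)^2\}.$$
The height difference $\int v_2/F$ is $O(g)$, so $v_2(0)=O(g)$. Integrating over $r$ gives
$$(v_1(0),v_2(0))=X(t)-\mu(t)+O(Ag).$$
The left side is $L(t)$, which has mean zero. Thus $\mu=EX+O(Ag)$, and (7) gives $\mu_1=O(Ag)$. So $\mu$ lies in the flat band and $Z=X+O(Ag)$. By (7), we also have $X=X^\circ+O(Ag)$.

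If $|t-t_k|>30g$ for all $k$, the strip contains no ridge. It is then Euclidean, and $Z=X=X^\circ$ exactly.

*Part (i).* Consider the straight segment from $\mu$ to $\mu+L+\epsilon$. It starts with $|x|\le0.1$, at a height in $[-0.1,1.1]$. Its horizontal extent is at most $16.2$, and its vertical extent is between $8.9$ and $11.1$. If it reaches $|x|=3$, its height has by then changed by more than $1.4$. So it meets no ridge and is a geodesic, which proves (i).

*Part (iii).* Let $p=EX(t_k)$. By (7), $p=(0,y_k-g)+O(Ag)$. If $\eta(t_k)\le0$, the segment from $p$ to $X(t_k)$ stays below ridge $k$ and above all earlier ridges.

If $\eta(t_k)\ge10g$, the segment rises from a height at least $y_k-2g$ to a height at least $y_k+8g$. It covers at least half its length before reaching $x=3$, so it passes above ridge $k$, and it stays below later ridges.

All these segments are therefore geodesics, and $\mathrm{Log}_pX(t_k)=X(t_k)-p$. It follows that $\mu(t_k)=p$ and that $\Gamma(t_k,t_k)$ is the ordinary covariance matrix of $X(t_k)$.

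Along $\gamma$, we have $dt/dy=\{1+\psi(\gamma_1)w\}/\cos\alpha$. Let $\Delta_k$ be the integral of $\psi(\gamma_1)w\,dy$ across ridge $k$, so that $\Delta_k\ge\psi(4)Ag$. By (7), for the five allowed values of $\eta$,
$$\gamma_2(t_k+\eta)=y_k-g+\eta-\Delta_k1\{\eta>0\}+O(A^2g^{5/2}).$$
Taking expectations gives the formula for $\mu_2$. Since $X_1=4\zeta+O(Ag^{3/4})$ and $X_2-\mu_2=O(g)$,
$$\Gamma_{12}=4E(\zeta X_2)+O(Ag^{7/4})=-4\Delta_kP_k+O(Ag^{7/4}).\qquad∎$$

## APPENDIX C | PROOFS OF THEOREMS 2 AND 3

Let $\mathsf H$ denote the $L^2$ distance between square roots of densities.

**Lemma 3.** *For $u\in\mathbb R^q$, let $P_u$ be the law of $u+\epsilon$, where $\epsilon$ has independent coordinates with density $\rho$. With $C$ independent of $q$,*
$$\mathsf H^2(P_u,P_{u'})\le C|u-u'|^2,\qquad \mathsf H^2\Big(\int P_{u+\xi v}\,d\pi_0(\xi),\int P_{u+\xi v}\,d\pi_1(\xi)\Big)\le C|v|^8 .$$

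*Proof.* The first bound holds because $\sqrt\rho$ is smooth with compact support and $\mathsf H^2$ is subadditive over products.

For the second, take $u=0$ and let $r_\tau(y)=\prod_j\rho(y_j-\tau\xi v_j)$. Where $r_\tau>0$,
$$\partial_\tau^k\log r_\tau=\sum_j(-\xi v_j)^k(\log\rho)^{(k)}(y_j-\tau\xi v_j).$$
Every derivative of $\log\rho$ has moments of all orders under $\rho$. So this sum has $L^8(r_\tau)$ norm at most $C|v|^k$ for $k\le4$. For $k=1$, this follows from the Marcinkiewicz–Zygmund inequality, as the terms are independent and centered. For $k\ge2$, it follows from the triangle inequality.

Hölder's inequality now gives
$$\|\partial_\tau^kr_\tau/r_\tau\|_{L^{8/k}(r_\tau)}\le C|v|^k,\qquad k\le4.$$
By Jensen's inequality, the same bound holds for either mixture $\bar r_\tau=\int r_\tau\,d\pi_\theta$.

For $\lambda>0$, the derivative $\partial_\tau^4(\bar r_\tau+\lambda)^{1/2}$ vanishes where $\bar r_\tau=0$. Elsewhere it is bounded by a fixed linear combination of terms
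$$\bar r_\tau^{1/2}\prod_l|\partial_\tau^{k_l}\bar r_\tau/\bar r_\tau|,\qquad \sum_lk_l=4.$$
By Hölder's inequality, its $L^2$ norm is at most $C|v|^4$.

The two mixtures have equal derivatives of orders $0,\dots,3$ at $\tau=0$, because $\pi_0$ and $\pi_1$ share three moments. The same is then true of the functions $(\bar r_\tau+\lambda)^{1/2}$. Apply Taylor's formula between $\tau=0$ and $\tau=1$, and let $\lambda\to0$ using Fatou's lemma. ∎

The next lemma is a form of the standard independent-blocks argument for uniform loss (compare Korostelev, 1993).

**Lemma 4.** *Consider models indexed by $\theta\in\{0,1\}^K$, with $K\ge36$. Suppose that, given a variable whose law is free of $\theta$, the data split into independent pieces. Piece $(i,k)$ has a law depending only on $\theta_k$, and any other piece has a law free of $\theta$. Let $\mathsf H_{ik}$ be the distance between the two conditional laws of piece $(i,k)$, and assume that*
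$$\mathsf H_{ik}\le1,\qquad E\sum_{i,k}\mathsf H_{ik}^2\le(K\log K)/16 .$$
*Suppose that the target at time $t_k$ depends only on $\theta_k$, and that its two values are at least $\Delta$ apart. Then every estimator has maximal uniform risk at least $\Delta/8$.*

*Proof.* With probability at least $1/2$, the sum is at most $(K\log K)/8$. In that case, at least $K/2$ indices $k$ satisfy $\sum_i\mathsf H_{ik}^2\le(\log K)/4$.

For such $k$, the Hellinger affinity of the block is $\prod_i(1-\mathsf H_{ik}^2/2)\ge K^{-1/4}$. The Bayes error for $\theta_k$ is at least a quarter of the squared affinity, hence at least $K^{-1/2}/4$.

Under the uniform prior the posterior factorizes. So the conditional probability of recovering all of $\theta$ is at most $\exp(-\sqrt K/8)\le1/2$. An estimator with uniform error below $\Delta/2$ recovers $\theta$, and the bound follows. ∎

It suffices to treat $d=2$, since for $d>2$ the additional coordinates can be taken to be pure noise. Every model below uses the noise density $\rho$. We write $c_1$ for a sufficiently small constant.

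*Proof of Theorem 2.* We bound the risk below by each of $n^{-1/2}$, $h^2$ and $h\omega(h)$. The first two bounds are Euclidean (compare Stone, 1982; Cai and Yuan, 2011). They use the ridge-free region around the origin in the untranslated coordinates.

*Step 1: the term $n^{-1/2}$.* Let $X(t)=(\zeta,t)$, where $\zeta=\pm1$ and $P(\zeta=1)$ is either $1/4$ or $(1+n^{-1/2})/4$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/3$. The means differ by at least $n^{-1/2}/4$, and so do the variances of the first coordinate. The two-point inequality gives the lower bound $cn^{-1/2}$ for both targets.

*Step 2: the term $h^2$.* Fix a smooth $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1=\chi(0)$. Let $K=\lfloor1/h\rfloor-1$, and take the deterministic trajectories
$$X(t)=\Big(0,\ c_1h^2\sum_{k\le K}\theta_k\chi(t/h-k)\Big).$$
Condition on the times, and treat each observation as one piece. By Lemma 3 and (3), the squared distances sum to at most $Cc_1^2Nh^4\le Cc_1^2K\log N$. Since $\log K\ge c\log N$, Lemma 4 gives the lower bound $ch^2$.

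*Step 3: the term $h\omega(h)$.* If $mh>\log N$, then $\delta_N<n^{-1/2}$ and Step 1 suffices. So assume that $mh\le\log N$.

Choose a dyadic $g\in(c_1h/2,c_1h]$ and the group with $K=\lfloor g^{-1/4}\rfloor$. Then $K\ge N^{1/25}$ for $N\ge N_0$. In (5), take
$$\eta(t)=10g\,1\{\zeta=1\}\sum_{k\le K}\xi_k\,\chi\{(t-t_k)/\ell\},$$
where the $\xi_k\sim\pi_{\theta_k}$ are independent of each other and of $\zeta$. Each path is a reparametrized geodesic, with speed at most $2$ and acceleration at most $Cg/\ell^2=O(g^{1/2})$. Hence (X0) holds.

The law of $X(t_k)$ depends only on $\theta_k$, and $P_k$ equals $1/4$ or $1/16$. By Proposition 1(iii), switching $\theta_k$ changes both $\mu(t_k)$ and $\Gamma(t_k,t_k)$ by at least
$$cAg\ge c\,h\omega(h),\tag{8}$$
where we used $\omega(g)\ge(g/h)\omega(h)$.

Condition on all times and all signs $\zeta_i$. Let piece $(i,k)$ consist of the responses of subject $i$ at times with $|T_{ij}-t_k|<\ell/2$. Let $m_{ik}$ be their number, and let $m_{ik}'$ count those with $|T_{ij}-t_k|\le30g$. The pieces are conditionally independent, and piece $(i,k)$ depends only on $\theta_k$. The remaining responses have laws free of $\theta$.

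The stacked values of $X_i^\circ$ in piece $(i,k)$ have the form $u+\xi_{ik}v$. Here $u$ and $v$ are free of $\theta$, and $|v|^2\le100g^2m_{ik}$. By Proposition 1(ii), the stacked values of $Z_i$ differ from these by a vector of squared length at most $CA^2g^2m'_{ik}$.

Combining Proposition 1(i) and Lemma 3 with the joint convexity of $\mathsf H^2$ and the triangle inequality gives
$$\mathsf H_{ik}^2\le C\big(A^2g^2m'_{ik}+g^8m_{ik}^4\big).\tag{9}$$
This is at most one for $N\ge N_0$, because $mg^2\le g\log N$.

We have $E\sum m'_{ik}\le60BKNg$ and $\sum m_{ik}^4\le Nm^3$. Also, $(mg)^3\le\log^3N\le K$. Therefore
$$E\sum_{i,k}\mathsf H_{ik}^2\le CKNg^3(A^2+g^2)\le CKNg^3\Omega(g)^2\le Cc_1^3K\log N .$$
For small $c_1$, Lemma 4 applies, and (8) gives the lower bound $c\,h\omega(h)$. Since $\delta_N=h^2+h\omega(h)$, the theorem follows. ∎

*Proof of Theorem 3.* Part (b) follows from Steps 1 and 3, whose models have means in the flat band and separate the covariance as well.

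For part (a), the trajectories in Step 1 are unit-speed geodesics, which gives the term $n^{-1/2}$. If $mh_0>1$, then $h_0\omega(h_0)\le(Nh_0)^{-1/2}<n^{-1/2}$, and we are done.

Otherwise, choose a dyadic $g\in(c_1h_0/2,c_1h_0]$ and the group with one ridge. In (5), use the constant offset $\eta=10g\,\xi\,1\{\zeta=1\}$, with $\xi\sim\pi_0$ or $\xi\sim\pi_1$. Every trajectory is now a unit-speed geodesic. By Proposition 1(iii), the two means at $t_1=1/2$ are at least $c\,h_0\omega(h_0)$ apart.

Inequality (9) holds with all $m$ responses of a subject taken as one piece. Since $mg\le1$, the squared Hellinger distance between the two sample laws is at most
$$C(NA^2g^3+Nm^3g^8)\le CNg^3\Omega(g)^2\le Cc_1^3\le1/4.$$
Their total variation distance is thus at most $1/2$, and the two-point inequality completes the proof. ∎

## REFERENCES

Berger, M., Hermann, P. and Holzmann, H. (2023) From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

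Cai, T.T. and Yuan, M. (2011) Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics*, 39, 2330–2355.

Chang, X. and Hu, Q. (2026) Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Dai, X., Lin, Z. and Müller, H.-G. (2021) Modeling sparse longitudinal data on Riemannian manifolds. *Biometrics*, 77, 1328–1341.

Davies, P.L. and Kovac, A. (2001) Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 1–65.

DeTurck, D.M. and Kazdan, J.L. (1981) Some regularity theorems in Riemannian geometry. *Annales Scientifiques de l'École Normale Supérieure*, 14, 249–260.

Hardering, H. and Wirth, B. (2020) Quartic $L^p$-convergence of cubic Riemannian splines. arXiv:2012.08289.

Karcher, H. (1977) Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 30, 509–541.

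Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, 38, 737–743.

Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A.J. (2023) Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *Journal of the European Mathematical Society*, 25, 2229–2250.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Lezcano-Casado, M. (2020) Curvature-dependant global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517.

Shao, L., Lin, Z. and Yao, F. (2022) Intrinsic Riemannian functional data analysis for sparse longitudinal observations. *Annals of Statistics*, 50, 1696–1721.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

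Sturm, K.-T. (2003) Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 357–390.

Zhang, X. and Wang, J.-L. (2016) From sparse to dense functional data and beyond. *Annals of Statistics*, 44, 2281–2321.
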